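# The Minimum Number of Pauli Strings of a Stiffness Matrix over Regular Bisection Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

The length of the Pauli expansion of a finite element stiffness matrix depends on the bitstrings assigned to the nodes. The PHASE algorithm derives these bitstrings from a recursive bisection of the mesh and takes the separators as given. We determine, up to a constant factor, how short the best choice of separators can make the expansion. We consider linear elements with generic anisotropic coefficients on a quasi-uniform, shape-regular simplicial mesh with $N$ nodes in $\mathbb R^d$. We minimize over regular hierarchies, in which the cells at each scale are uniformly small and locally bounded in number. The minimum is $\Theta(N\log^{\rho(d)}N)$ strings, where $\rho(d)$ is a topological constant of the $d$-cube. Coordinate bisection suggests $\rho(d)=d$. In fact $\rho(d)=1,2,2,3,4$ for $d=1,\dots,5$, and $\rho(d)=d/2+O(\sqrt d)$ in general. Three dimensions therefore cost the same order as two. In these two dimensions, $N\log^2N$ is also the optimal order among all encodings, hierarchical or not, in which adjacent nodes differ in a bounded number of bits. The optimum over unrestricted encodings remains open.

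## 1 Introduction

A finite element discretization reduces a boundary value problem to a sparse system $Ku=f$ with $N$ unknowns. Many quantum algorithms receive $K$ as a linear combination of unitaries, most often through its expansion in $n$-qubit Pauli strings,

$$K=\sum_{P\in\{I,X,Y,Z\}^{\otimes n}}\alpha_PP,\qquad \alpha_P=2^{-n}\operatorname{Tr}(PK).$$

Every nonzero term must be computed, stored, and then implemented or measured.

General-purpose methods find the coefficients in $O(n4^n)$ operations [2, 3]. Philo and Oskay [1] exploit geometry instead. Their PHASE algorithm bisects the mesh recursively and uses the sides of successive separators as the bits of each node's address. For balanced bisections in $d$ dimensions it takes $O(n2^{\gamma n})$ operations, with $\gamma=2-1/(d+1)$. Once the addresses are fixed the expansion is unique, so the separators decide its length. How short can the best separators make it, and how does the answer depend on $d$?

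Known counts concern particular encodings of structured grids. The Gray and binary encodings of a tridiagonal matrix give $n+1$ commuting families and $O(n2^n)$ strings [4, 5]. Homogeneous elasticity on a Cartesian grid gives $\Theta(N)$ strings in the binary encoding [6]. With generic coefficients, the relevant quantity is the number of *masks*, the distinct bitwise sums of the addresses of adjacent nodes. Alon et al. [7] studied such sums for general bounded-degree graphs. We know of no earlier lower bound for meshes beyond the elementary $\log_2N$ masks.

There is a natural guess. Take a grid with $2^\ell$ nodes per side, and triangulate each cube around its main diagonal. Encoding the coordinates separately gives $(\ell+1)^d$ masks, and so about $N\log^dN$ strings. Binning extends this upper bound easily to unstructured quasi-uniform meshes. The exponent $d$ arises because $d$ separators meet in one element, which is topologically unavoidable. But a matrix entry involves only two nodes, and the separators can be bent so that no single *edge* crosses many more than half of them.

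This paper shows that the number of separators an edge is forced to cross, $\rho(d)$, is the exact exponent. For linear elements on quasi-uniform, shape-regular meshes with generic anisotropic coefficients, we prove the following.

- The minimum over regular hierarchies (Definition 2) is $\Theta(N\log^{\rho(d)}N)$ strings, in $\Theta(\log^{\rho(d)}N)$ commuting families. An expansion of this length is computed in $O(N\log^{\rho(d)+1}N)$ operations (Theorem 1).
- We have $\rho(2)=\rho(3)=2$ and $(d+1)/2\le\rho(d)\le d/2+O(\sqrt d)$. Equality on the left requires a Hadamard matrix of order $d+1$ (Proposition 2).
- For $d\ge2$, any encoding in which adjacent nodes differ in at most $w$ bits gives $\Omega(w^{-2}N\log^2N)$ strings (Theorem 2).

Our estimates of $\rho(d)$ draw on work on Vietoris–Rips complexes of hypercubes. The closest results are the connectivity bounds of Bendersky and Grbić [8], their face-by-face use by Frick, Hosseini and Vasileuski [9], and the Hadamard simplices of Briggs, Feng and Wells [10].

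Section 2 reduces the problem to counting masks, and Section 3 defines regular hierarchies and $\rho(d)$. Section 4 constructs the separators. Section 5 establishes their optimality, and Section 6 concludes. Detailed proofs are in Appendix A.

## 2 Background

### 2.1 Mesh, Operator and Encoding

Distances are measured in the maximum norm, and balls are closed. We write $\oplus$ for bitwise addition and $|s|$ for the number of ones in a bitstring $s$.

Let $\Omega\subset\mathbb R^d$ be a bounded connected polyhedral domain, scaled to contain $[0,1]^d$. We consider a conforming simplicial mesh from a shape-regular, quasi-uniform family. Its node set is $\mathcal V$, with $N=|\mathcal V|$, and its largest element diameter $h$ is assumed small. Then $N\asymp h^{-d}$, and a ball of radius $h$ contains $O(1)$ nodes. Implied constants may depend on $d$, $\Omega$ and the mesh family.

With the hat functions $\varphi_v$, the stiffness matrix is

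$$K_{uv}=\int_\Omega\nabla\varphi_u\cdot a\,\nabla\varphi_v .$$

The coefficient $a$ is a symmetric positive definite matrix, constant on each element. A statement holds for *generic* $a$ if it holds outside a Lebesgue-null set that depends only on the mesh.

An *encoding* is an injection $b:\mathcal V\to\{0,1\}^n$, so $2^n\ge N$. As in [1], it places $K$ in a $2^n\times2^n$ matrix padded with zeros.

### 2.2 Masks and the Fast Walsh–Hadamard Transform

**Definition 1 (Masks).** The mask of a mesh edge $uv$ is $b(u)\oplus b(v)$. Let $S$ consist of all these masks and the zero string, and let $D=|S|$.

**Proposition 1 (Masks determine the string count).**

1. For every $a$, the expansion has at most $2^nD$ strings. They split into at most $D$ commuting families and can be computed in $O(Dn2^n)$ arithmetic operations.
2. For generic $a$, every encoding gives at least $2^{n-1}(D-1)$ strings, and they need at least $(D-1)/2$ commuting families.

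Part 1 is the known method of applying one fast Walsh–Hadamard transform per mask [3, 11]. Both parts are derived in Appendix A.1. It remains to minimize $D$.

## 3 Geometric Framework

### 3.1 Recursive Mesh Partitioning

A *cell of depth $k$* is a nonempty set consisting of all nodes whose addresses begin with a given $k$-bit prefix. These are the node sets of the subdomains in [1]. Conversely, any split of a cell is induced by a separator, namely the zero set of a piecewise linear function with nodal values $\pm1$.

**Definition 2 (Regular hierarchy).** Let $A\ge1$ be an integer. An encoding is *$A$-regular* if there are depths $k_0\le k_1\le\cdots\le n$, one for each integer $j\ge0$ with $2^{-j}\ge h$, such that:

- **(R1)** every cell of depth $k_j$ has diameter at most $A2^{-j}$;
- **(R2)** every ball of radius $2^{-j}$ meets at most $A$ cells of depth $k_j$.

Suppose each subdomain of depth $k$ has diameter $\asymp2^{-k/d}$ and contains a ball of comparable radius. A volume count then shows that the hierarchy is regular.

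Nothing is assumed about the smoothness of the separators, about which child receives which bit, or about $n$. Regularity does exclude hierarchies whose cells are very elongated or very unequal in size.

### 3.2 The Overlap Number

**Definition 3 (Rounding).** A *rounding* is a map $g:[0,1]^d\to\{0,1\}^d$, together with some $\delta\in(0,1/2)$, such that

$$g_i(x)=0\ \text{ if }x_i\le\delta,\qquad g_i(x)=1\ \text{ if }x_i\ge1-\delta .$$

Its *overlap* is the maximum of $|g(x)\oplus g(y)|$ over all $x,y$ with $\|x-y\|\le\delta$. The *overlap number* $\rho(d)$ is the least overlap of any rounding.

Each bit $g_i$ describes a separator between two opposite faces of the cube. The overlap is the largest number of these separators crossed in one short step. Rounding every coordinate to the nearest integer has overlap $d$.

**Proposition 2 (Values of the overlap number).** There is an absolute constant $C$ such that

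$$\frac{d+1}{2}\le\rho(d)\le\frac d2+C\sqrt d .$$

Equality on the left implies that a Hadamard matrix of order $d+1$ exists. Moreover $\rho(d)\le d-1$ for $d\ge3$, and

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\rho(d)$ | 1 | 2 | 2 | 3 | 4 |

The proof is in Appendix A.2.

### 3.3 Edges Cut by Several Partitions

The overlap number constrains every sufficiently fine mesh.

**Proposition 3 (Unavoidable overlap).** Let $h\le1/8$. Consider any $d$ partitions of $\mathcal V$ into sets of diameter at most $1/4$. Then some mesh edge has its endpoints separated by at least $\rho(d)$ of the partitions.

The proof, in Appendix A.3, converts the partitions into a rounding.

## 4 Hierarchical Pauli Assembly with Corrugated Separators

### 4.1 Extension of a Rounding to the Lattice

Fix a rounding $(g,\delta)$ of overlap $\rho(d)$. We may take $g$ to be a finite lookup table. To do so, first move $x$ to the nearest point of a uniform grid on the cube with spacing at most $\delta/2$, and halve $\delta$.

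Fold $\mathbb R^d$ onto the cube by the 1-Lipschitz map $\psi_i(x)=\operatorname{dist}(x_i,2\mathbb Z)$. Let $G_i(x)$ be the integer nearest to $x_i$ among those congruent to $g_i(\psi(x))$ modulo 2.

By Definition 3, $x_i$ is more than $\delta$ away from every integer of the other parity. Hence $G_i(x)$ is unique, and

$$|G_i(x)-x_i|<1-\delta. \tag{1}$$

If $\|x-y\|\le\delta$, then (1) gives $|G_i(x)-G_i(y)|<2$. The two integers therefore differ exactly when their parities differ. Thus

$$G(x)-G(y)\in\{-1,0,1\}^d\quad\text{has at most }\rho(d)\text{ nonzero entries.} \tag{2}$$

### 4.2 DoF Encoding

For this construction, translate $\Omega$ into a cube $[0,R]^d$ with $R\ge1$. Put $H=h/\delta$ and $\ell=\lceil\log_2(R/H+2)\rceil$. The address of a node $v$ is built in three steps.

1. Assign $v$ to the bin $G(v/H)$. By (1), the bin lies in $\{0,\dots,2^\ell-1\}^d$.
2. Write each coordinate of the bin in the $\ell$-bit reflected Gray code. Interleave the $d$ words, most significant bits first.
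3. Append a local label that distinguishes the nodes of the bin. A bin lies in a ball of radius $H$, so $n_0=O(1)$ bits suffice.

The resulting separators are the planes of a dyadic bisection, corrugated by less than $H$.

**Proposition 4 (The corrugated encoding).** This encoding has $n=\log_2N+O(1)$ and is $A_0$-regular for a constant $A_0$. Every mask has at most $\rho(d)+n_0$ ones, and

$$D\le2^{n_0}\sum_{i=0}^{\rho(d)}\binom di\ell^{\,i}=O(\log^{\rho(d)}N).$$

The verification is in Appendix A.4.

### 4.3 An Explicit Rule in Three Dimensions

Let $\bar x$ be a cube vertex nearest to $x\in[0,1]^3$. If $|\bar x|$ is odd and $\|x-\bar x\|>1/4$, obtain $g(x)$ by flipping a coordinate in which $|x_i-\bar x_i|$ is largest. Otherwise let $g(x)=\bar x$. This is the face-centered cubic quantizer of Conway and Sloane [12], with a small extra cell at each odd vertex.

Take $\delta=1/5$. A coordinate within $\delta$ of 0 or 1 is never flipped, so $g$ is a rounding. Now let $\|x-y\|\le\delta$.

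- If $g(x)$ and $g(y)$ both have even weight, they differ in at most two bits.
- If one of them, say $g(x)$, has odd weight, then $\|x-g(x)\|\le1/4$. Hence $\bar y=g(x)$, and the two values differ in at most one bit.

The overlap is therefore at most two. Geometrically, this reflects the decomposition of a cube into five tetrahedra, which uses no space diagonal.

## 5 Asymptotic Complexity Analysis

### 5.1 Lower Bound for Regular Hierarchies

A general hierarchy may have masks with many ones, so counting ones proves nothing. We count instead the places where a mask cannot be predicted from its own prefix.

Let $b$ be $A$-regular, and let $J$ be the least integer with $2^J\ge(A+1)2^{A^2}$. Set

$$\varepsilon_t=2^{-2-tJ},\qquad\kappa_t=k_{2+tJ},\qquad t=0,\dots,m,$$

where $m$ is the largest integer with $\varepsilon_m\ge h$. Then $m\asymp\log N$, with constants depending on $A$. We take $h$ small enough that $m\ge2d$, which also gives $h\le1/8$.

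Form a rooted forest whose vertices on level $t$ are the distinct $\kappa_t$-bit prefixes of members of $S$. Join each vertex on level $t\ge1$ to its prefix on level $t-1$. The forest has at most $D$ leaves, all on level $m$, and each mask traces a path from a root to a leaf.

A *predictor* selects one child of each non-leaf vertex. A path *errs at stage $t$* if its vertex on level $t$ is not the selected child. A mesh edge errs when the path of its mask does.

**Proposition 5 (Predictable edges form small clusters).** Fix a predictor and a stage $t\in\{1,\dots,m\}$. Consider the graph on $\mathcal V$ formed by the edges that do not err at stage $t$. Each of its connected components has diameter at most $\varepsilon_{t-1}\le1/4$.

**Proposition 6 (Forced errors require many leaves).** Consider a rooted forest with at most $D$ leaves, all on level $m\ge2d$. Suppose that for every predictor and every set of $d$ stages, some root-to-leaf path errs at $r$ or more of those stages. Then

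$$D\ge\tfrac12\left(\frac m{2d}\right)^r.$$

These are proved in Appendices A.5 and A.6.

Now take any predictor and any $d$ stages. Proposition 5 gives $d$ partitions of $\mathcal V$ into components. By Proposition 3, some edge joins different components in at least $\rho(d)$ of them, and it errs at each of those stages. Proposition 6 then gives

$$D\ge\tfrac12\left(\frac m{2d}\right)^{\rho(d)}=\Omega(\log^{\rho(d)}N). \tag{3}$$

### 5.2 Optimal String Count and Dimensional Scaling

Combining (3) with Propositions 1 and 4 proves the main result.

**Theorem 1.** In the setting of Section 2.1, fix $A\ge A_0$ and let $a$ be generic. Over all $A$-regular encodings, the minimum number of Pauli strings of $K$ is

$$\Theta\big(N\log^{\rho(d)}N\big),$$

and the minimum number of commuting families is $\Theta(\log^{\rho(d)}N)$. The constants in the lower bounds depend on $A$. The corrugated encoding attains both orders. It does not depend on $a$, and its expansion is computed in $O(N\log^{\rho(d)+1}N)$ arithmetic operations.

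The optimum is thus $\Theta(N\log^2N)$ in both two and three dimensions. The running time is $O(n)$ per string, the order needed to write the strings down.

**Remark 1.** The upper bound uses only that each ball of radius $h$ holds $O(1)$ unknowns, and that coupled unknowns lie within distance $h$. It therefore covers elasticity and elements of any fixed degree. The lower bound uses only the elements that meet $[0,1]^d$, so it survives the removal of Dirichlet nodes.

### 5.3 Encodings Without a Hierarchy

One might try to shorten the expansion by abandoning bisection. In two and three dimensions this fails as long as each string flips a bounded number of qubits.

**Theorem 2.** In the setting of Section 2.1, let $d\ge2$ and let $a$ be generic. Every encoding whose masks have at most $w$ ones gives

$$\Omega\big(w^{-2}N\log^2N\big)$$

Pauli strings, with a constant independent of $w$ and $n$. For $d=2,3$ and any fixed $w\ge2+n_0$, the minimum over these encodings is $\Theta(N\log^2N)$.

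The upper bound follows from Proposition 4. The lower bound is proved in Appendix A.7.

**Remark 2.** For an arbitrary encoding, the mesh is connected, so the masks span all differences of addresses. Hence $2^{D-1}\ge N$, and a generic $a$ gives $\Omega(N\log N)$ strings. We prove nothing stronger without a restriction on the encoding.

## 6 Conclusion

For regular hierarchies on quasi-uniform meshes and generic anisotropic coefficients, the shortest Pauli expansion has order $N\log^{\rho(d)}N$. Dimension enters only through the number of separators that one edge is forced to cross.

The result is asymptotic, and we report no numerical experiments. The bins of Section 4.3 can hold hundreds of nodes, so the gain over coordinate bisection may not appear at practical sizes. The theorems count terms and do not address the sum of their weights. Special coefficients can give shorter expansions [6].

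Two questions remain. The first is whether an unrestricted encoding can use fewer than order $\log^{\rho(d)}N$ masks, which is open even for $d=2$. The second is the exact value of $\rho(d)$. The formula $\rho(4k-1)=2k$ for all $k$ would imply the Hadamard conjecture. It holds for $k=1$, and we do not know whether it holds for $k=2$.

## Appendix A: Analytical Derivations

### A.1 Masks and Pauli Strings (Proposition 1)

Up to a phase, every Pauli string is $X^xZ^z$ with $x,z\in\{0,1\}^n$. With inner products taken modulo 2,

$$\operatorname{Tr}(X^xZ^zK)=\sum_y(-1)^{\langle z,y\rangle}K_{y,\,y\oplus x}.$$

This vanishes unless $x\in S$. For fixed $x$ it is one Walsh–Hadamard transform, which costs $O(n2^n)$ operations.

Since $K$ is symmetric, the trace also vanishes unless $\langle z,x\rangle=0$. Strings with the same $x$ that satisfy this condition commute. This proves part 1.

Now let $x\in S$ be nonzero, and let $z$ be one of the $2^{n-1}$ strings with $\langle z,x\rangle=0$. The trace equals

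$$2\sum_{uv\text{ with mask }x}(-1)^{\langle z,b(u)\rangle}K_{uv},$$

which is a linear function of $a$.

Choose an edge $uv$ in this sum and an element $e$ containing it. Add $(u-v)(u-v)^\top$ to $a$ on $e$. There we have $\nabla\varphi_p\cdot(u-v)=\varphi_p(u)-\varphi_p(v)$ for every node $p$. So the change lowers $K_{uv}=K_{vu}$ by the volume of $e$ and affects no other off-diagonal entry.

The linear function is therefore nonzero, and it vanishes only on a hyperplane. There are countably many triples $(b,x,z)$, so one null set serves for all of them. Finally, a commuting family contains at most $2^n$ strings. ∎

### A.2 Bounds on the Overlap Number (Proposition 2)

**Lower bound.** Let $(g,\delta)$ have overlap $r$. Triangulate the cube into simplices of diameter at most $\delta$. Let $F$ be the piecewise affine map that equals $2g-(1,\dots,1)$ at their vertices.

Then $F_i=-1$ on the face $x_i=0$, and $F_i=1$ on the opposite face. By the Poincaré–Miranda theorem [13], a continuous map with these boundary signs has a zero. Hence there are $y_0,\dots,y_d\in\{\pm1\}^d$ and convex weights $\lambda_i$ with

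$$\sum_i\lambda_iy_i=0,\qquad y_i\cdot y_j\ge d-2r .$$

Plotkin's averaging argument now gives

$$0=\Big\|\sum_i\lambda_iy_i\Big\|_2^2\ge d-2r\Big(1-\sum_i\lambda_i^2\Big)\ge d-\frac{2rd}{d+1}.$$

Thus $r\ge(d+1)/2$. In the case of equality, all weights equal $1/(d+1)$ and $y_i\cdot y_j=-1$ for $i\ne j$. The vectors $(1,y_i)$ are then the rows of a Hadamard matrix of order $d+1$.

**Upper bound.** We use the following theorem of Chudnovsky and Meshulam ([14]; see [8, Theorem 1.3]). Suppose that in a finite graph, for any $2k$ or fewer vertices, some vertex is equal or adjacent to each of them. Then the clique complex of the graph is $(k-1)$-connected.

We claim that $\rho(d)\le r$ whenever

$$\text{any }2d\text{ points of }\{0,1\}^d\text{ lie within Hamming distance }r\text{ of a common point.} \tag{4}$$

For a face $\Phi$ of the cube, let $\mathrm{VR}(\Phi)$ be the complex whose simplices are the sets of vertices of $\Phi$ with Hamming diameter at most $r$. Projecting a point onto $\Phi$ does not increase its distance to the vertices of $\Phi$. So (4) holds within every face, and each $\mathrm{VR}(\Phi)$ is $(d-1)$-connected.

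Extending over faces in order of dimension gives a continuous map $\mu:[0,1]^d\to\mathrm{VR}([0,1]^d)$ with $\mu(\Phi)\subset\mathrm{VR}(\Phi)$ for every face.

Let $g(x)$ be a vertex with largest barycentric coordinate in $\mu(x)$. That coordinate is at least $2^{-d}$. By uniform continuity there is $\delta\in(0,1/2)$ such that $g(x)$ lies in the support of $\mu(y)$ whenever $\|x-y\|\le\delta$.

Then $g(x)$ and $g(y)$ lie in one simplex, so they differ in at most $r$ bits. If $x$ is within $\delta$ of a facet, taking $y$ on that facet shows that $g(x)$ is one of its vertices. So $g$ is a rounding of overlap at most $r$, which proves the claim.

For $d\ge3$ we have $2^d>2d$. Some point is then antipodal to none of $2d$ given points, so (4) holds with $r=d-1$.

For large $d$ we use Spencer's theorem [15]. It states that for every $M\times M$ matrix $B$ with entries in $[-1,1]$, some $y\in\{\pm1\}^M$ satisfies $\|By\|_\infty=O(\sqrt M)$, with an absolute constant. Apply it to the $2d$ points, written as $\pm1$ rows and padded with zeros. This gives (4) with $r=d/2+O(\sqrt d)$.

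The table follows from these bounds, from $\rho(d)\le d$, and from the fact that there is no Hadamard matrix of order 6. ∎

### A.3 From Partitions to a Rounding (Proposition 3)

Choose a representative node in each part of each partition. Put $c_i(v)=1$ if the representative of the part containing $v$ in the $i$th partition has $i$th coordinate greater than $1/2$. Otherwise put $c_i(v)=0$.

For $x\in[0,1]^d$, let $v(x)$ be a node maximizing $\varphi_v(x)$, and set $g(x)=c(v(x))$. We have $\varphi_{v(x)}(x)\ge1/(d+1)$. By uniform continuity there is a positive $\delta\le1/16$ such that $\varphi_{v(x)}(y)>0$ whenever $\|x-y\|\le\delta$. For such $x$ and $y$, the nodes $v(x)$ and $v(y)$ belong to one element, so they are equal or adjacent.

If $x_i\le\delta$, the relevant representative has $i$th coordinate at most $1/16+1/8+1/4<1/2$. Hence $g_i(x)=0$. In the same way, $g_i(x)=1$ if $x_i\ge1-\delta$.

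So $g$ is a rounding, and its overlap is at least $\rho(d)$. Some adjacent nodes $u,v$ therefore satisfy $|c(u)\oplus c(v)|\ge\rho(d)$. Whenever $c_i(u)\ne c_i(v)$, the $i$th partition separates them. ∎

### A.4 Correctness of the Corrugated Encoding (Proposition 4)

Put $L=H2^\ell$. Then $1\le R\le L\le2(R+2H)$, so $L\asymp1$. Hence $2^{d\ell}\asymp h^{-d}\asymp N$, and $n=d\ell+n_0=\log_2N+O(1)$.

Adjacent nodes satisfy $\|u/H-v/H\|\le\delta$. By (2), their bins differ in at most $\rho(d)$ coordinates, each by one. Each such change flips one of the $\ell$ Gray bits of that coordinate. This gives the bounds on the number of ones and on $D$.

For regularity, take $k_j=d\min(j,\ell)$. The first $j$ Gray bits of an integer specify exactly the dyadic interval of $2^{\ell-j}$ integers that contains it. So for $j\le\ell$, a cell of depth $dj$ consists of the nodes whose bins lie in one dyadic box. By (1), its diameter is at most $H(2^{\ell-j}+1)\le2L\,2^{-j}$.

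Over a ball of radius $2^{-j}$, each bin coordinate varies by at most $2^{1-j}/H+2\le4\cdot2^{\ell-j}$. The ball therefore meets at most $5^d$ cells.

For $j>\ell$ with $2^{-j}\ge h$, the cells are single bins. Their diameter is at most $2H\le(2/\delta)2^{-j}$, and (R2) follows from the case $j=\ell$. ∎

### A.5 Diameter of Predictable Clusters (Proposition 5)

Suppose the claim fails. Then there is a path $u_0,\dots,u_p$ of edges that do not err at stage $t$, where $u_p$ is the first node farther than $\varepsilon_{t-1}$ from $u_0$.

By (R2), the addresses of $u_0,\dots,u_{p-1}$ have at most $A$ distinct prefixes of length $\kappa_{t-1}$. The masks of the path edges between these nodes therefore have at most $A^2$ distinct prefixes of that length.

Since these edges do not err, each such prefix determines the prefix of length $\kappa_t$. The longer prefixes thus span a binary vector space with at most $2^{A^2}$ elements.

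The $\kappa_t$-prefix of every $b(u_i)\oplus b(u_0)$ with $i<p$ lies in this space. So $u_0,\dots,u_{p-1}$ occupy at most $2^{A^2}$ cells of depth $\kappa_t$. By (R1), each has diameter at most $A\varepsilon_t$.

Starting from $u_0$, repeatedly jump to the last of these nodes in the current cell, and then follow one edge. Each cell is used at most once before $u_p$ is reached. Since $h\le\varepsilon_t$,

$$\|u_p-u_0\|\le2^{A^2}(A\varepsilon_t+h)\le2^J\varepsilon_t=\varepsilon_{t-1}.$$

This contradicts the choice of $u_p$. ∎

### A.6 Counting Leaves (Proposition 6)

Choose a random set $I\subset\{1,\dots,m\}$, including each stage independently with probability $p=2d/m$. Then $|I|$ has mean $2d$ and variance at most $2d$. Chebyshev's inequality gives

$$\Pr(|I|\le d-1)\le\frac{2d}{(d+1)^2}\le\frac12 .$$

We rank the vertices by a variant of the Horton–Strahler rule, as in Littlestone's prediction algorithm [16]. Leaves have rank 0. Consider a vertex on level $t-1$ whose children have maximum rank $q$. Its rank is $q+1$ if $t\in I$ and at least two children have rank $q$. Otherwise its rank is $q$.

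Let the predictor select a child of maximum rank. Ranks never increase along a path from a root, and every error at a stage in $I$ strictly decreases the rank. By hypothesis, some root therefore has rank at least $r$ whenever $|I|\ge d$.

The vertices of rank at least $q$ form a subforest $\mathcal F_q$ that is closed under taking parents. Let $Z_q$ be its number of leaves, so $Z_0\le D$. Let $B_q$ be the set of vertices with at least two children in $\mathcal F_q$. A forest has no more branching vertices than leaves, so $|B_q|\le Z_q$.

Consider a leaf of $\mathcal F_{q+1}$, lying on level $t-1$. Its rank exceeds that of all its children. It must therefore belong to $B_q$, and $t$ must belong to $I$.

Whether a given vertex on level $t-1$ belongs to $B_q$ depends only on $I\cap\{t+1,\dots,m\}$. This is independent of the event $t\in I$. Summing over vertices gives

$$\mathbb E Z_{q+1}\le p\,\mathbb E|B_q|\le p\,\mathbb E Z_q .$$

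Consequently $\tfrac12\le\Pr(Z_r\ge1)\le p^rD$. ∎

### A.7 Encodings with Few Flipped Bits (Theorem 2)

**Light bits.** Put $\tau=w\sqrt D$. Call two distinct bit positions *neighbors* if some mask has ones in both. The degrees in this graph sum to at most $Dw^2=\tau^2$. So at most $\tau$ positions have degree greater than $\tau$. Call these *heavy* and the others *light*.

For a light position $i$, let $M_i$ consist of $i$, its neighbors, and all heavy positions. Then $|M_i|\le2\tau+1$.

Let $F_i=\sum_vb_i(v)\varphi_v$. The *carrier* of a point $x$ is the set of nodes $v$ with $\varphi_v(x)>0$. Its nodes are pairwise adjacent and lie within $h$ of $x$. If $F_j(x)\in\{0,1\}$, all of them have bit $j$ equal to $F_j(x)$.

If two bits both vary on a set of nodes, then some two of those nodes differ in both bits. Hence, for light $i$,

$$0<F_i(x)<1\quad\Longrightarrow\quad F_j(x)\in\{0,1\}\ \text{ for all }j\notin M_i. \tag{5}$$

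Put $M=n2^{2\tau+1}$, and suppose for contradiction that $2hM<1/8$. Projecting onto each coordinate axis shows:

> **(∗)** A connected set whose carriers contain at most $M$ nodes in total has diameter less than $1/8$.

There is at least one light position. Otherwise $N\le2^n\le M$, and (∗) would apply to the unit cube.

**Level curves.** Work in the square $Q=[0,1]^2\times\{0\}^{d-2}$, triangulated so that every $F_i$ is affine on each triangle. Choose $\theta\in(0,1)$ different from all vertex values of all $F_i$.

For light $i$, the set $\{F_i=\theta\}\cap Q$ is a finite disjoint union of *$i$-curves*. Each is a simple closed polygon or an arc with its ends on $\partial Q$. The sign of $F_i-\theta$ changes across each curve.

By (5), every $F_j$ with $j\notin M_i$ is constantly 0 or constantly 1 along an $i$-curve. The carriers along the curve therefore contain at most $2^{2\tau+1}$ nodes. By (∗), its diameter is less than $1/8$. In particular, no arc meets $Q'=[1/8,7/8]^2$.

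Within $Q'$, the sign of $F_i-\theta$ thus changes exactly when the number of closed $i$-curves enclosing the point changes parity. So there is a bit $z_i$ with the following property:

> **(∗∗)** If $x\in Q'$ is neither on nor inside an $i$-curve, then $F_i(x)>\theta$ exactly when $z_i=1$.

**An outer boundary with few addresses.** Consider the closed discs bounded by the closed curves of light positions. Call a disc *maximal* if no other strictly contains it. Let $U$ be the union of the segment $[1/4,3/4]\times\{1/2\}$ and all maximal discs that meet it.

The set $U$ is compact, connected, and contained in $Q'$. Let $\Gamma$ be the boundary of the unbounded component of its complement in the plane. Such a boundary is connected, and its diameter is at least $1/2$.

We claim that for each $x\in\Gamma$ there is a light $i$ with $F_j(x)=z_j$ for all $j\notin M_i$. Since $x$ is not interior to $U$, one of two cases holds.

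- *The point $x$ lies on an $i$-curve bounding a maximal disc.* For $j\notin M_i$, this curve meets no $j$-curve, by (5). By maximality, no $j$-curve encloses it. Then (5) and (∗∗) give $F_j(x)=z_j$.
- *The point $x$ lies on the segment and in no disc.* Then (∗∗) applies to every light position. Choose a light $i$ with $0<F_i(x)<1$ if there is one, and apply (5). If there is none, any light $i$ serves.

Every carrier node of $\Gamma$ therefore agrees with $z$ outside some $M_i$. There are at most $n2^{2\tau+1}=M$ such nodes, which contradicts (∗).

**Conclusion.** We have shown that $2hM\ge1/8$, that is,

$$2w\sqrt D\ge\log_2\frac1{32nh}.$$

If $n\le h^{-1/2}$, this gives $D=\Omega(w^{-2}\log^2N)$. Since $D\ge2$, Proposition 1 yields the stated bound. If $n>h^{-1/2}$, Proposition 1 already gives at least $2^{n-1}$ strings, which exceeds $N\log^2N$ for small $h$. ∎
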